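# Higher-Order Constrained Horn Clauses and Logical Relations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cathcart Burn, Ong and Ramsay showed that a higher-order constrained Horn clause problem is solvable in the standard semantics exactly when its logic program is safe in the monotone semantics, where least models exist. We give a short proof of this theorem for their whole class of clauses (relational sorts of any order, distinct variables as head arguments, first-order constraints) over any first-order background theory. Given a model in either semantics, we show that the largest logically related valuation in the other is again a model, and refutes every goal that the given model refutes. One argument thus covers both directions, without Galois connections, transfinite iteration or a proof system. Finally, the same argument carries solutions from any Henkin frame to any union-closed frame over the same first-order structure, which reproves the semantic invariance theorem of Ong and Wagner.

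## 1 Introduction

Constrained Horn clauses let one state the search for a program invariant as a problem of logic. At first order, definite clauses have a least model over each interpretation of the background theory, and solvers work by approximating it. Cathcart Burn et al. (2017) extended the formalism to higher-order logic in order to verify functional programs, and found that least models are lost.

A small variant of their example shows why. Take unknowns $Q:o$ and $R:(o\to o)\to o$, where $o$ is the sort of propositions, and the clause

$$\forall x.\; x\,Q\Rightarrow R\,x .$$

One model has $Q=0$ and $R=\lambda x.\,x(0)$. Another has $Q=1$ and $R=\lambda x.\,x(1)$. A valuation below both has $Q=0$ and $R(\neg)=0$, so it violates the clause at $x=\neg$.

*Reduction to monotone models.* Least models return if all functions are required to be monotone. The main theorem of Cathcart Burn et al. (2017, Theorem 2) says that this restriction does not affect solvability. The difficulty is that the two semantics give a higher-order relation different domains. In the example, a monotone value of $R$ is undefined at $\neg$. Extending the least monotone model by $0$ violates the clause, while always extending by $1$ would, for an unconstrained unknown $R'$, make the goal $\exists x.\,R'\,x$ true.

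We know of two earlier proofs. The original constructs two Galois connections at every sort and bounds the meaning of terms through each of them. That of Ong and Wagner (2019) goes through the soundness and completeness of a resolution calculus.

*A direct transfer of models.* We relate the two semantics by a logical relation $\preceq$, which Ong and Wagner used inside a single semantics. Given a model $\beta$ on one side, let $\alpha$ be the union of all valuations on the other side that are related to $\beta$. Then $\alpha\preceq\beta$. Writing $T$ for the one-step consequence operator on either side, we obtain

$$T(\alpha)\;\preceq\;T(\beta)\;\subseteq\;\beta .$$

So $T(\alpha)$ is one of the valuations in the union. Hence $T(\alpha)\subseteq\alpha$, which says that $\alpha$ is a model. All that has to be added is a routine induction showing that terms respect $\preceq$.

Sections 2 and 3 fix the logic and the problem. Section 4 recalls the monotone semantics and proves the theorem; a reader who knows the definitions can go straight to Section 4.3. Section 5 applies the argument to other frames. We compare it with earlier work in Section 6 and conclude in Section 7. The only result used without proof is the Knaster–Tarski theorem.

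## 2 Higher-order logic

The setting is that of Cathcart Burn et al. (2017).

*Sorts.* Let $\iota$ range over the sorts of individuals. Argument sorts $\sigma$ and relational sorts $\rho$ are given by

$$\sigma ::= \iota\mid\rho \qquad\qquad \rho ::= o\mid\sigma\to\rho .$$

A sort environment $\Delta$ assigns argument sorts to finitely many variables.

*Terms.* Fix a first-order *background theory* $\mathit{Th}$, together with a set of first-order terms $N$ and a set of first-order formulas $\varphi$, called *constraints*, over its signature. These contain only variables of individual sorts. The *goal terms* $\Delta\vdash H:\rho$ are the well-sorted terms of the grammar

$$H,K ::= x\mid\varphi\mid\wedge\mid\vee\mid\exists_\sigma\mid H\,N\mid H\,K\mid\lambda y{:}\sigma.\,H .$$

Here $x$ has relational sort, $\wedge$ and $\vee$ have sort $o\to o\to o$, and $\exists_\sigma$ has sort $(\sigma\to o)\to o$. We abbreviate $\exists_\sigma(\lambda y.\,H)$ to $\exists y.\,H$.

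*Interpretation.* Let $A$ be a model of $\mathit{Th}$. The *standard frame* over $A$ has $\mathcal S[\![\iota]\!]=A_\iota$ and $\mathcal S[\![o]\!]=\{0\le 1\}$, and $\mathcal S[\![\sigma\to\rho]\!]$ is the set of all functions from $\mathcal S[\![\sigma]\!]$ to $\mathcal S[\![\rho]\!]$. A valuation $\alpha\in\mathcal S[\![\Delta]\!]$ gives each variable a value of its sort.

Terms are interpreted by the following equations with $\mathcal F=\mathcal S$. We shall reuse them for other frames.

$$
\begin{aligned}
\mathcal F[\![x]\!](\alpha)&=\alpha(x)\\
\mathcal F[\![\wedge]\!](\alpha)&=\min,\qquad \mathcal F[\![\vee]\!](\alpha)=\max\\
\mathcal F[\![\exists_\sigma]\!](\alpha)(r)&=\max\{r(a)\mid a\in\mathcal F[\![\sigma]\!]\}\\
\mathcal F[\![H\,M]\!](\alpha)&=\mathcal F[\![H]\!](\alpha)\big(\mathcal F[\![M]\!](\alpha)\big)\\
\mathcal F[\![\lambda y{:}\sigma.\,H]\!](\alpha)(a)&=\mathcal F[\![H]\!](\alpha[y\mapsto a])\qquad(a\in\mathcal F[\![\sigma]\!]).
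\end{aligned}
$$

The argument $M$ is a goal term or a first-order term. Constraints and first-order terms take their usual values in $A$.

*Relations.* We identify a value of sort $\rho=\sigma_1\to\cdots\to\sigma_n\to o$ with the set of tuples $\bar a$ on which it returns $1$. Inclusion and union are then the pointwise order and join, and they extend to valuations variable by variable. We write $\top_\rho$ for the relation that holds of every tuple.

## 3 Higher-order constrained Horn clauses

*Clauses.* Let $\Delta$ be a sort environment of relational variables. By a *goal formula* $G$ we mean any goal term of sort $o$. The *definite formulas* over $\Delta$ are given by

$$D ::= \mathsf{true}\mid D\wedge D\mid\forall y{:}\sigma.\,D\mid G\Rightarrow X\,\bar x ,$$

where $X$ belongs to $\Delta$ and $\bar x$ is a list of distinct variables bound by the enclosing quantifiers. They have their classical meaning, with $\forall y{:}\sigma$ ranging over $\mathcal S[\![\sigma]\!]$.

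*Problem.* A *Horn clause problem* $\langle\Delta,D,G\rangle$ consists of a definite formula $D$ and a goal formula $G$ with free variables in $\Delta$. It is *solvable* if, over every model $A$ of $\mathit{Th}$, some $\alpha\in\mathcal S[\![\Delta]\!]$ satisfies $D$ and *refutes* $G$, that is, gives $G$ the value $0$.

## 4 Monotone models

### 4.1 Logic programs

A *logic program* $P$ over $\Delta$ assigns to each variable $X$ of $\Delta$ a goal term $\Delta\vdash P(X):\Delta(X)$. In a frame $\mathcal F$ it determines the *one-step consequence operator*

$$T^{\mathcal F}_P(\alpha)(X)=\mathcal F[\![P(X)]\!](\alpha).$$

An *$\mathcal F$-model* of $P$ is a prefixed point of this operator: a valuation $\alpha\in\mathcal F[\![\Delta]\!]$ with $T^{\mathcal F}_P(\alpha)\subseteq\alpha$.

*The program of a definite formula.* Given $D$, distribute $\forall$ over $\wedge$, and replace $\forall y.\,(G\Rightarrow X\,\bar x)$ by $(\exists y.\,G)\Rightarrow X\,\bar x$ whenever $y$ is not among $\bar x$. Merge the clauses for each $X$ by taking the disjunction of their bodies, using the tautology $\forall\bar x.\,X\,\bar x\Rightarrow X\,\bar x$ if there are none. This puts $D$ in the equivalent form

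$$\bigwedge_{X}\;\forall\bar x.\;G_X\Rightarrow X\,\bar x .$$

The program $P_D$ is defined by $P_D(X)=\lambda\bar x.\,G_X$. The conjunct for $X$ says precisely that $\mathcal S[\![P_D(X)]\!](\alpha)\subseteq\alpha(X)$, so

$$\alpha\text{ satisfies }D\quad\text{iff}\quad\alpha\text{ is an }\mathcal S\text{-model of }P_D. \tag{1}$$

### 4.2 Monotone semantics

*Monotone frame.* The frame $\mathcal M$ over $A$ has $\mathcal M[\![\iota]\!]=A_\iota$, ordered discretely, and $\mathcal M[\![o]\!]=\{0\le1\}$. The set $\mathcal M[\![\sigma\to\rho]\!]$ consists of the monotone functions from $\mathcal M[\![\sigma]\!]$ to $\mathcal M[\![\rho]\!]$, ordered pointwise. Thus the elements of $\mathcal M[\![\rho]\!]$ are the upward-closed sets of argument tuples. The set of all tuples is upward closed, and so is any union of upward-closed sets. Hence, for $\mathcal F=\mathcal M$ as for $\mathcal F=\mathcal S$,

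$$\mathcal F[\![\rho]\!]\text{ contains }\top_\rho\text{ and is closed under arbitrary unions.} \tag{2}$$

The next lemma is needed for the monotone semantics to be defined at all.

**Lemma 1.** *For each goal term $\Delta\vdash H:\rho$, the equations of Section 2 define a monotone map $\mathcal M[\![H]\!]:\mathcal M[\![\Delta]\!]\to\mathcal M[\![\rho]\!]$.*

*Proof.* By induction on $H$. Variables denote projections, and the logical constants denote fixed monotone functions. Comparable valuations agree on individuals, hence on constraints and first-order terms. For application, $r\subseteq r'$ and $a\subseteq a'$ give $r(a)\subseteq r(a')\subseteq r'(a')$. For abstraction, the induction hypothesis gives monotonicity both in the bound variable and in the rest of the valuation. ∎

*Least model.* The Knaster–Tarski theorem (Tarski, 1955) states that a monotone map on a complete lattice has a least fixed point, which is also its least prefixed point. By (2) and Lemma 1 it applies to $T_P^{\mathcal M}$. So $P$ has a least $\mathcal M$-model, written $\mathcal M[\![P]\!]$.

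*Monotone problem.* The *monotone logic program safety problem* $\langle\Delta,P,G\rangle$ is *solvable* if, over every model $A$ of $\mathit{Th}$, some $\mathcal M$-model of $P$ refutes $G$.

### 4.3 Transfer of models

Fix $A$, and let $\mathcal E$ and $\mathcal F$ be the frames $\mathcal S$ and $\mathcal M$ over $A$, **in either order**.

*The logical relation.* Define $\preceq$ between $\mathcal E[\![\sigma]\!]$ and $\mathcal F[\![\sigma]\!]$ by recursion on the sort. At $\iota$ it is equality, and at $o$ it is $\le$. At an arrow sort, $r\preceq s$ means that $r(a)\preceq s(b)$ whenever $a\preceq b$. Tuples and valuations are related componentwise. Unfolding the definition at a relational sort gives

$$r\preceq s\quad\text{iff}\quad\text{for all }\bar a\preceq\bar b,\ \ r(\bar a)=1\text{ implies }s(\bar b)=1. \tag{3}$$

**Lemma 2.** *If $\alpha\in\mathcal E[\![\Delta]\!]$ and $\beta\in\mathcal F[\![\Delta]\!]$ satisfy $\alpha\preceq\beta$, then $\mathcal E[\![H]\!](\alpha)\preceq\mathcal F[\![H]\!](\beta)$ for every goal term $\Delta\vdash H:\rho$.*

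*Proof.* Related valuations agree on individuals, so they give equal values to each constraint and each first-order term. We proceed by induction on $H$, for all $\Delta$, $\alpha$ and $\beta$.

- Constraints have just been dealt with, and for a variable the claim is the hypothesis.
- For $\wedge$ and $\vee$, the claim is that $\min$ and $\max$ are monotone on $\{0,1\}$.
- In an application, the functions are related and so are the arguments. Hence the results are related.
- For $\lambda y.\,K$, let $a\preceq b$. Then $\alpha[y\mapsto a]\preceq\beta[y\mapsto b]$, and the induction hypothesis for $K$ applies.
- For $\exists_\sigma$, let $r\preceq s$ and $r(a)=1$. Put $b=a$ if $\sigma$ is a sort of individuals, and $b=\top_\sigma$ otherwise. Then $a\preceq b$, by (3) in the second case, so $s(b)=1$. ∎

**Lemma 3 (Transfer).** *Let $P$ be a program over $\Delta$. For every $\mathcal F$-model $\beta$ of $P$ there is an $\mathcal E$-model $\alpha$ of $P$ that refutes every goal formula refuted by $\beta$.*

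*Proof.* For each $X:\rho$ in $\Delta$ put

$$\alpha(X)=\bigcup\{\,r\in\mathcal E[\![\rho]\!]\mid r\preceq\beta(X)\,\},$$

which lies in $\mathcal E[\![\rho]\!]$ by (2). If $\alpha(X)$ holds of $\bar a$ and $\bar a\preceq\bar b$, then some $r\preceq\beta(X)$ holds of $\bar a$, so $\beta(X)$ holds of $\bar b$. Hence $\alpha\preceq\beta$.

By Lemma 2, and because $\beta$ is a model,

$$\mathcal E[\![P(X)]\!](\alpha)\;\preceq\;\mathcal F[\![P(X)]\!](\beta)\;\subseteq\;\beta(X).$$

By (3), enlarging the right-hand side preserves $\preceq$. So $\mathcal E[\![P(X)]\!](\alpha)$ is one of the relations $r$ in the union, and is therefore included in $\alpha(X)$. Thus $\alpha$ is a model.

Finally, Lemma 2 at sort $o$ gives $\mathcal E[\![G]\!](\alpha)\le\mathcal F[\![G]\!](\beta)$ for every goal formula $G$ over $\Delta$. ∎

**Theorem 1** (Cathcart Burn et al., 2017, Theorem 2). *For every Horn clause problem $\langle\Delta,D,G\rangle$, the following are equivalent:*

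1. *$\langle\Delta,D,G\rangle$ is solvable;*
2. *the monotone problem $\langle\Delta,P_D,G\rangle$ is solvable;*
3. *$\mathcal M[\![G]\!](\mathcal M[\![P_D]\!])=0$ over every model of $\mathit{Th}$.*

*Proof.* Fix a model $A$ of $\mathit{Th}$. By (1), the valuations satisfying $D$ are the $\mathcal S$-models of $P_D$. By Lemma 3, used with the frames in each order, some $\mathcal S$-model of $P_D$ refutes $G$ iff some $\mathcal M$-model does. Since $\mathcal M[\![G]\!]$ is monotone, this happens iff the least $\mathcal M$-model refutes $G$. As $A$ was arbitrary, the three statements are equivalent. ∎

**Example 1.** For the clause in the introduction, the least monotone model $\beta$ has $\beta(Q)=0$ and $\beta(R)(b)=b(0)$. By (3), its transfer to $\mathcal S$ has $\alpha(Q)=0$, and $\alpha(R)(a)=1$ iff $b(0)=1$ for all monotone $b$ with $a\preceq b$. The only $b$ with $\neg\preceq b$ is the constant $1$. So $\alpha(R)(\neg)=1$, as the clause demands.

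## 5 Other frames

Lemmas 2 and 3 made no use of monotonicity, and so they apply more widely.

*Henkin frames.* Following Ong and Wagner (2019), a *frame* over $A$ is a family of sets with $\mathcal F[\![\iota]\!]=A_\iota$ and $\mathcal F[\![o]\!]=\{0,1\}$, in which $\mathcal F[\![\sigma\to\rho]\!]$ is some set of functions from $\mathcal F[\![\sigma]\!]$ to $\mathcal F[\![\rho]\!]$. We require that the equations of Section 2 give every goal term a value in the frame under every valuation. A frame is *complete* if each $\mathcal F[\![\rho]\!]$ is closed under arbitrary unions. Besides $\mathcal S$ and $\mathcal M$, the frame of continuous functions is complete (Ong and Wagner, 2019, Example 5).

The following is their semantic invariance theorem (Section V of that paper), phrased for the present syntax.

**Theorem 2.** *Let $\mathcal F$ be a frame and $\mathcal E$ a complete frame over the same structure $A$. If a program $P$ has an $\mathcal F$-model refuting a goal formula $G$, then it has an $\mathcal E$-model refuting $G$.*

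*Proof.* Beyond the equations of Section 2, Lemma 2 uses only that $\mathcal F$ contains each $\top_\rho$, and Lemma 3 uses in addition only that $\mathcal E$ is closed under unions. Every frame contains $\top_\rho$, since this is the value of $\lambda\bar x.\,y$ under $y\mapsto1$. So both proofs apply unchanged. ∎

## 6 Related work

*The proof by Galois connections.* Cathcart Burn et al. (2017, Section 4.3) define four families of maps $\mathsf I,\mathsf J,\mathsf L,\mathsf U$ between the two frames. They prove $\mathsf L\dashv\mathsf I$ and $\mathsf J\dashv\mathsf U$ by induction on sorts, using the adjoint functor theorem for posets. They then establish

$$\mathsf J\circ\mathcal M[\![H]\!]\circ\mathsf U\;\subseteq\;\mathcal S[\![H]\!]\;\subseteq\;\mathsf I\circ\mathcal M[\![H]\!]\circ\mathsf L$$

by an induction on terms and its dual, with a separate lemma for the quantifier. From these inclusions they deduce that $\mathsf I$ and $\mathsf U$ preserve models. Our Lemmas 2 and 3 replace this whole development. There are no adjoints to construct, and the application and abstraction cases, which there need calculations with the four maps, hold by the definition of $\preceq$.

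*The proof by resolution.* The closest work is that of Ong and Wagner (2019), and several of our ingredients appear there. For $\mathcal E=\mathcal F$, our relation is their Definition 19 and our Lemma 2 is their Lemma 22. The two properties of $\preceq$ used in Lemma 3 are the compatibility conditions of their Definition 16. They use these within one frame, to compare a transfinite iteration of the consequence operator with an arbitrary model. To pass between frames they prove a resolution calculus sound and refutationally complete, using a notion of quasi-continuity and a standardisation argument.

What we add is to place the relation between two frames and take the largest valuation related to a given model. This makes both the iteration and the calculus unnecessary for Theorems 1 and 2. Their calculus also yields compactness and semi-decidability results, which we do not address.

*Logical relations.* Lemma 2 is an instance of the fundamental lemma of logical relations (Plotkin, 1980; Statman, 1985). The use of $\top_\rho$ as an existential witness occurs in both of the papers above. It is well known in abstract interpretation that logical relations can compare two semantics, and that suitably closed ones correspond to Galois connections (Mycroft and Jones, 1986; Abramsky, 1990; Backhouse and Backhouse, 2004; Schmidt, 2004). In that sense $\preceq$ is the relational counterpart of the original adjunctions. In higher-order logic programming, the monotone semantics goes back to Wadge (1991). Charalambidis et al. (2015) compare it with Bezem's semantics through a logical relation between values and ground terms.

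## 7 Conclusion

The reduction of higher-order constrained Horn clauses to monotone logic programs rests on two properties of frames. The frame that a model comes from must contain the universal relations, which serve as existential witnesses. The frame it goes to must be closed under unions, so that a largest related valuation exists. The standard and monotone frames each have both properties, so one construction transfers solutions in both directions.
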